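# Complete Equivariant GNNs on All Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equivariant graph neural network (GNN) is complete if it approximates every continuous equivariant function. Cen et al. reduce completeness to two components: a canonical form and a full-rank steerable basis set. Their quadratic-cost construction requires an asymmetric graph, and they conjecture that scalar methods may be unable to supply the basis on symmetric graphs. We remove the asymmetry assumption. Nine layers of pairwise messages, with hidden features of degree at most three, give a continuous canonical form of all geometric graphs with arbitrary edges. One more layer gives a full-rank basis set of any degree and parity. Degree three is optimal, although vectors suffice for point clouds. We also settle the conjecture. Spherical harmonics of virtual nodes, combined with scalar weights, are full-rank in every degree outside one explicit tetrahedral family of graphs. On that family we compute the missing dimensions exactly. For graph-level outputs, the first failure occurs at degree nine.

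## 1 Introduction

Molecules and particle systems are commonly modeled as *geometric graphs*, which carry coordinates, node features and edges. The edges may record information, such as bond types, that the coordinates do not determine. A complete model must see this information as well as the point cloud.

Cen et al. [1] approach completeness through their *dynamic method*. It writes a target as $\sum_c w_c(\mathcal G)v^c(\mathcal G)$, where the scalar weights are functions of a canonical form and the steerable features $v^c$ span all admissible outputs. For $N$ nodes, their general canonical form costs $O(N^6)$, with hidden width not counted. Their $O(N^2)$ canonical form needs four non-coplanar equivariant virtual nodes, and their basis theorem assumes an asymmetric graph. They leave the basis on symmetric graphs as an open problem, apart from an appeal to the universality of tensor field networks, and conjecture that scalar methods may not achieve it.

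In this paper we prove three results.

1. **Completeness at the same $O(N^2)$ cost on all graphs.** One fixed network supplies both components, continuously, at graph level and node level (Theorems 2 and 3). Its depth and hidden degree depend neither on $N$ nor on the output degree.
2. **Hidden degree three is necessary.** Two non-isomorphic graphs on 40 nodes are indistinguishable at degree two, whatever the depth and width (Theorem 1).
3. **An exact description of scalar methods.** They give a full-rank basis set in every degree on all point clouds and cutoff graphs. On arbitrary graphs, they are complete at graph level exactly when the degree $l$ is even or belongs to $\{1,3,5,7,11\}$ (Theorem 4 and Corollary 5).

## 2 Related Work

**Equivariant GNNs.** TFN [2] and MACE [3] couple steerable features by Clebsch–Gordan (CG) products. EGNN [4] and HEGNN [5] instead combine features of one degree with invariant weights. Villar et al. [6] show that such weights suffice for vector outputs. Domina et al. [7] extend this to higher degrees using maximal CG couplings of the input vectors. Cen et al. [8] show that universal networks attain full rank at a given symmetric graph, and that an analytic architecture generically attains its own maximal rank. Theorem 4 determines that maximal rank for scalar methods.

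**Completeness of equivariant GNNs.** On point clouds, completeness is known for high-degree features [9, 10] and for networks that store a state for every pair of nodes [11]. The closest work to Theorem 2 is by Dym, Amir, Dang and Morris [12]. They prove that scalar and vector messages separate all point clouds with node attributes, using frames at nodes and Leech's classification of balanced configurations [13]. Their theorem covers neither independent edge data nor equivariant outputs, and Theorem 1 shows that it cannot extend to edge data. We share their idea of reading the input from a node's frame, but use frames defined only up to a finite group. The blindness of low degrees to rotational symmetry of high order is observed in [5, 14]. Polyhedral counterexamples for distance-based networks appear in [15].

We borrow three further tools: the dimension count of Dym and Gortler [16], applied layer by layer as in [11]; channel mixing followed by fixed polynomial generators [17]; and frames built from pairs of nodes [18, 19].

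## 3 Method

Section 3.1 fixes notation, and Section 3.2 gives the lower bound. Section 3.3 obtains the two components of the dynamic method. Section 3.4 treats scalar methods, and Section 3.5 specifies the networks. All proofs are in Appendix A.

### 3.1 Preliminaries

**Geometric graph.** A graph $\mathcal G$ has $N\ge2$ nodes with distinct coordinates $x_i\in\mathbb R^3$ and a feature $e_{ij}\in\mathbb R^q$ for every ordered pair. The entry $e_{ii}$ is the node feature. For $i\ne j$, the entry $e_{ij}$ holds the adjacency and edge features. We remove translations by assuming $\sum_i x_i=0$, and identify graphs that differ by relabeling. Two graphs, possibly with marked nodes, are *isomorphic* if some $g\in\mathrm O(3)$ carries one to the other.

Let $H$ be the symmetry group of $\mathcal G$ and $H_i$ the stabilizer of $x_i$ in $H$. Node $i$ is *central* if $x_i=0$. Nodes $i,j$ are *parallel* if $x_i\times x_j=0$. Unless $\mathcal G$ is collinear, $H$ is finite.

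We fix a semialgebraic set $\mathcal X$ of $N$-node graphs, closed under $\mathrm O(3)$ and relabeling, and write $D$ for its dimension. It may be the set of all graphs. If the features take finitely many values, then $D\le3N-3$.

**Steerable features.** Let $V_l$ be the space of homogeneous harmonic polynomials of degree $l$. The solid spherical harmonic $Y^{(l)}(x)\in V_l$ is defined by $\langle f,Y^{(l)}(x)\rangle=f(x)$. For $\epsilon\in\{0,1\}$, let $V_l^\epsilon$ be $V_l$ with the action multiplied by $(\det g)^\epsilon$. We call $\epsilon=0$ the *natural parity*. We write $V^K$ for the subspace fixed by a group $K$ and $P_K$ for the average over $K$.

**The two components.** A *canonical form* is a function that takes equal values exactly on isomorphic inputs. An equivariant output in $V$ must lie in $V^H$ at graph level, and in $V^{H_i}$ at node $i$. A list of equivariant features is *full-rank* if it spans this subspace.

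### 3.2 Rethinking message passing: a perspective based on hidden degree

A *degree-$L$ network* starts from $s_i^0=(x_i,e_{ii})$ and computes

$$s_i^{t+1}=\Psi^t\Big(s_i^t,\ \sum_{j=1}^N\mu^t(y_{ij}^t)\Big),\qquad y_{ij}^t=(s_i^t,s_j^t,e_{ij},e_{ji}).\tag{1}$$

Here $\Psi^t$ and $\mu^t$ are arbitrary equivariant maps. States and messages consist of features of degree at most $L$, of either parity. This includes EGNN, TFN and MACE whenever their node features and aggregated messages obey the degree bound.

**Theorem 1 (Incompleteness at Degree Two).** *There are two non-isomorphic simple undirected geometric graphs on the same 40 points on which every degree-2 network computes identical states at every node.*

### 3.3 Completeness on all graphs: canonical form and full-rank basis set

**Canonical form.** Symmetry can rule out a global frame. We show that a frame at a single node, defined up to a group of order at most six, is enough. The graphs without such a frame can be listed and handled directly.

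**Theorem 2 (Canonical Form on All Graphs).** *There is a nine-layer degree-3 network with polynomial messages, adding $2D+1$ channels of each degree per layer, with the following property. For an invariant polynomial map $\Phi$ with $2D+1$ outputs,*

$$\Gamma(\mathcal G,i,j)=\Phi(s_i^9,s_j^9),\qquad \Gamma(\mathcal G,i)=\Gamma(\mathcal G,i,i),\qquad \Gamma(\mathcal G)=\sum_i\Gamma(\mathcal G,i)$$

*are canonical forms on $\mathcal X$ for graphs with two, one and no marked nodes, respectively.*

**Full-rank basis set.** The same hidden states serve every output type.

**Theorem 3 (Dynamic Method on All Graphs).** *Let $V=V_l^\epsilon$ and $C=D+2l+1$. One further layer of pairwise messages gives polynomial features $v_i^1,\dots,v_i^C\in V$, with sums $v^c=\sum_i v_i^c$, such that on every $\mathcal G\in\mathcal X$*

$$\operatorname{span}\{v^c\}_c=V^H,\qquad \operatorname{span}\{v_i^c,v^c\}_c=V^{H_i}\quad\text{for all }i.$$

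*Consequently, on every compact invariant subset of $\mathcal X$, every continuous equivariant graph-level function into $V$ is a uniform limit of functions*

$$\sum_{c=1}^C w_c(\Gamma(\mathcal G))\,v^c(\mathcal G),$$

*where $w$ is a multilayer perceptron. The same holds at node level, using $\Gamma(\mathcal G,i)$ and the $2C$ features $v_i^c,v^c$.*

Only $w$ depends on the target and the accuracy. The model evaluates $10N^2$ messages.

### 3.4 Scalar methods on symmetric graphs

The layer in Theorem 3 uses a cross product. We now ask whether scalar weights alone can produce the basis. Harmonics of the original edge vectors fail even without symmetry: four nodes have at most six edge directions, while $\dim V_3=7$. We therefore allow virtual nodes, as the models of [1] do.

A *scalarization network* starts from the vectors $x_i$ and repeatedly creates features of natural parity by

$$v_i=\sum_j\sum_a w^a(\mathcal G,i,j)\,m_{ij}^a\in V_l.\tag{2}$$

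The weights are arbitrary invariant functions of $(\mathcal G,i,j)$. Each $m_{ij}^a$ is either an earlier degree-$l$ feature of $i$ or $j$, or a harmonic $Y^{(l)}(u_{ij})$. Here $u_{ij}$ is a combination, with invariant weights, of earlier vector features of $i$ and $j$. Graph-level outputs are sums $\sum_i v_i$. Depth and width are unrestricted.

The *defect* is the codimension, in $V_l^H$ or $V_l^{H_i}$, of the span of the outputs of all such networks.

Let $\mathsf T$ be the tetrahedral rotation group, generated by the cyclic shift of coordinates and $\operatorname{diag}(-1,-1,1)$. Let $\mathsf T_h=\mathsf T\times\{\pm1\}$.

**Definition (Exceptional Graph).** A graph is *exceptional* if, in suitable coordinates, $H\in\{\mathsf T,\mathsf T_h\}$, all nodes lie on the three coordinate axes and the four body diagonals, and both kinds of line contain noncentral nodes.

**Theorem 4 (Rank of Scalar Methods).** *On a non-exceptional graph, all defects vanish in every degree. On an exceptional graph, put*

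$$d_l=\begin{cases}\lfloor l/4\rfloor,& l\text{ even},\\ \#\{(a,b)\in\mathbb Z_{\ge0}^2:\ l=9+4a+6b\},& l\text{ odd}.\end{cases}$$

*The defects are then as follows.*

| $H$ | Graph level or central node | Node on a coordinate axis | Node on a body diagonal |
|---|---|---|---|
| $\mathsf T$ | $d_l$ for odd $l$, $0$ for even $l$ | $d_l$ | $d_l$ |
| $\mathsf T_h$ | $0$ | $0$ | $d_l$ |

*For each $l$, one three-layer scalarization network with $D+2l+1$ output channels, whose weights are polynomials in $\Gamma(\mathcal G,i,j)$, attains the maximal spans on all of $\mathcal X$.*

**Example.** Let $u_1,u_2,u_3$ be the standard basis. Take the $\mathsf T$-orbit of $(1,1,1)$ and the twelve points $\pm u_k,\pm2u_k$. Join each of $\pm u_k$ to each of $\pm2u_{k+1}$, with indices modulo 3. A symmetry must preserve the tetrahedron and the cyclic order of the axes, so $H=\mathsf T$. At degree nine, the missing output is $xyz(x^2-y^2)(y^2-z^2)(z^2-x^2)$.

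**Corollary 5 (Completeness of Scalar Methods).** *For natural parity, scalarization networks are complete in every degree on graphs whose edge features are functions of distances and node features. They are complete on all geometric graphs of all sizes:*

- *at graph level, if and only if $l$ is even or $l\in\{1,3,5,7,11\}$;*
- *at node level, if and only if $l\in\{0,1,2,3,5,7,11\}$.*

### 3.5 Implementation of the complete models

**Hidden layers.** Let $W_0=(V_0\oplus\dots\oplus V_3)^7$. Fix a finite list $J$ of generators of the invariant polynomials on $W_0$. For each $k\le3$, fix finitely many generators $\kappa_r$ of the module of equivariant polynomial maps $W_0\to V_k$. These exist by Hilbert's finiteness theorem and are independent of $N$ and $l$. A *neuron of degree $k$* is

$$\mu_\theta(y)=\big(1+\langle a,J(\Lambda y)\rangle\big)^{2N^2}\sum_r b_r\kappa_r(\Lambda y),\qquad\theta=(\Lambda,a,b),\tag{3}$$

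where $\Lambda$ maps into $W_0$ by mixing channels of equal degree linearly.

Each layer appends to $s_i^t$ the sums $\sum_j\mu_\theta(y_{ij}^t)$ for $2D+1$ neurons of each degree. The map $\Phi$ consists of $2D+1$ scalar neurons.

**Basis layer.** Put $n_{ij}=x_i\times x_j$. One channel in Theorem 3 is $v_i=\sum_j m_{ij}$, where

$$m_{ij}=\sum_{\eta=\pm1}\eta^\epsilon\big(\gamma_{ij}+\eta\langle u_{ij},n_{ij}\rangle\big)\,Y^{(l)}(\alpha_1x_i+\alpha_2x_j+\eta\alpha_3n_{ij}).\tag{4}$$

Here $\gamma_{ij}$ and $u_{ij}$ are neurons of degrees 0 and 1 in $(s_i^9,s_j^9)$, and $\alpha\in\mathbb R^3$ is a parameter. Substituting $\eta\det g$ for $\eta$ shows that (4) is equivariant.

**Scalarization basis.** One channel in Theorem 4 is

$$z_i=\sum_k w^1_{ik}x_k,\quad z_i'=\sum_k w^2_{ik}x_k,\quad b_i=\sum_j w^3_{ij}Y^{(l)}(z_i-z_j'),\quad v_i=\sum_j w^4_{ij}b_j.\tag{5}$$

Each weight has the form $p(\langle a,\Gamma(\mathcal G,i,j)\rangle)$, with its own vector $a$ and its own polynomial $p$ of degree less than $N^2$.

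In all three constructions, almost every choice of parameters works.

## 4 Conclusion

The dynamic method extends to all geometric graphs with constant depth and quadratically many messages. Arbitrary edges raise the necessary hidden degree from one to exactly three. Scalar methods supply the basis on every graph outside a single tetrahedral family.

## 5 Limitations

The results are theoretical, and we report no experiments. Messages pass between all pairs of nodes, and the nodes must have distinct coordinates.

As in [1], the $O(N^2)$ cost ignores hidden width. With a fixed finite feature set and fixed $l$, the canonical form and basis take $O(N^4)$ arithmetic operations. The constant depends on the generators in (3), which we do not list.

The positive part of Theorem 4 takes its weights from a canonical form. We do not show that inner products of node features alone can replace the messages in Theorem 2.

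## A Theoretical Analysis and Proofs

### A.1 Detailed preliminaries

A finite rotation group is cyclic, dihedral, tetrahedral ($\mathsf T$), octahedral ($\mathsf O$) or icosahedral ($\mathsf I$). We use the following consequence.

**(F)** If a finite rotation group has two distinct axes of order at least four, then its axes of order at least four are the vertex axes of a regular octahedron (order 4) or icosahedron (order 5).

Below, *solid* means one of these two polyhedra, centered at the origin. Any two vertices of a solid lie on one of its mirrors. Around a vertex axis, the other vertices at a given height form a regular square or pentagon.

Put $\tau=(1+\sqrt5)/2$. We realize $\mathsf I$ on the icosahedron whose vertices are the cyclic shifts of $(0,\pm1,\pm\tau)$. Its 3-fold axes pass through the dodecahedron $\mathcal D$, formed by $(\pm1,\pm1,\pm1)$ and the cyclic shifts of $(\pm1/\tau,0,\pm\tau)$. Its 2-fold axes include the coordinate axes and the line through $(\tau,1,1/\tau)$.

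We write $\mathsf T_d$, $\mathsf O_h$ and $\mathsf I_h$ for the full symmetry groups of the tetrahedron, cube and icosahedron. The finite groups with rotation subgroup $\mathsf T$ are $\mathsf T,\mathsf T_h,\mathsf T_d$. For $\mathsf O$ they are $\mathsf O,\mathsf O_h$, and for $\mathsf I$ they are $\mathsf I,\mathsf I_h$.

### A.2 The lower bound

*Proof of Theorem 1.* Each vertex of $\mathcal D$ has inner product $-1$ with six others. Let $E^+$ be the $\mathsf I$-orbit of the ordered pair $((1,1,1),(1,-1,-1))$. It has 60 elements and is symmetric, because a half-turn swaps these two points. Thus it is a 3-regular graph. The remaining pairs with inner product $-1$ form another 3-regular $\mathsf I$-invariant graph $E^-$.

Let $\mathcal G^\pm$ have nodes $\mathcal D\cup2\mathcal D$, with edges $E^+$ on $\mathcal D$ and the scaled copy of $E^\pm$ on $2\mathcal D$. Scaling by two sends inner edges to outer edges in $\mathcal G^+$ but not in $\mathcal G^-$. Scaling commutes with $\mathrm O(3)$, so the graphs are not isomorphic.

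We show by induction that $s_i^t=S^t(x_i)$ in both graphs, for a single $\mathrm O(3)$-equivariant map $S^t$ on the two spheres. This holds for $t=0$. Given $S^t$, the message is an equivariant function $M(x_i,x_j,e_{ij})$.

The sum $\sum_jM(x_i,x_j,e_{ij})$ is fixed by the rotation of order three about $x_i$. In degree at most two, the angular frequencies about an axis are at most two, so the sum is fixed by all rotations about $x_i$. Averaging over these rotations replaces each term by the mean of $M(x_i,\cdot,e_{ij})$ over the circle traced by $x_j$.

The result is an equivariant function of $x_i$ that otherwise depends only on the multiset of triples $(|x_j|,\langle x_i,x_j\rangle,e_{ij})$. This multiset is the same for all nodes on one sphere, in both graphs. Applying $\Psi^t$ gives $S^{t+1}$. ∎

### A.3 Generic channels determine all message sums

**Lemma 6 (following [16]).** *Let $Z$ be semialgebraic of dimension at most $d$. Let $F(z,\theta)$ be a semialgebraic vector-valued map that is polynomial in $\theta$. For almost every $(\theta_0,\dots,\theta_d)$, every $z$ with $F(z,\theta_c)=0$ for all $c$ satisfies $F(z,\cdot)\equiv0$.*

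*Proof.* The violating tuples $(z,\theta_0,\dots,\theta_d)$ form a semialgebraic set whose fibers over $Z$ have codimension at least $d+1$. Its projection to the parameters therefore has positive codimension. ∎

**Lemma 7.** *On a union $\Omega$ of at most $2N^2$ orbits, every equivariant map into $V_k$, $k\le3$, is a linear combination of neurons.*

*Proof.* Apply Lemma 6 to $\Omega\times\Omega$, which has dimension at most six, and to channel mixings of $y-y'$ into $V_0\oplus\dots\oplus V_3$. Seven mixings give a map $\Lambda$ that is injective on $\Omega$. It preserves stabilizers and keeps the orbits distinct.

At a point of $W_0$ with stabilizer $K$, the values of the $\kappa_r$ span $V_k^K$. Indeed, a vector in $V_k^K$ defines a continuous equivariant map on the orbit. Approximate this map by a polynomial and average over $\mathrm O(3)$. The span is therefore dense in $V_k^K$, and hence equal to it.

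Finally, $J$ separates orbits, and the functions $(1+\langle a,\cdot\rangle)^{2N^2}$ span all polynomials of degree at most $2N^2$. These include the indicator of any one of $2N^2$ points. Multiplying and summing over the orbits proves the claim. ∎

We say that $s_i^t$ *determines* a quantity if that quantity has the same value at every $(\mathcal G',i')$ with $\mathcal G'\in\mathcal X$ and the same state. Taking $\mathcal G'=g\mathcal G$ shows that the stabilizer of a state fixes every equivariant quantity the state determines.

Apply Lemma 6 in each layer to the difference of the neuron sums at two marked graphs. These pairs form a set of dimension $2D$. Together with Lemma 7, this gives the following for almost all parameters, which we now fix.

**(★)** The state $s_i^{t+1}$ contains $s_i^t$ and determines $\sum_j\mu(y_{ij}^t)$ for every equivariant map $\mu$ into $V_k$, $k\le3$, whether continuous or not.

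In particular, indicator functions show that $s_i^{t+1}$ determines the multiset of orbits of the $y_{ij}^t$.

### A.4 The construction of the canonical form

#### A.4.1 Anchored nodes

For a noncentral node $i$, choose an isometric complex coordinate $\zeta$ on $x_i^\perp$, extended to $\mathbb R^3$ by projection.

Suppose that all rotations about $x_i$ fix $s_i^t$. Then its components are zonal harmonics of natural parity, so every orthogonal map fixing $x_i$ fixes $s_i^t$. Otherwise some component contains angular frequency 1, 2 or 3. The stabilizer of $s_i^t$ is then finite and contains at most three rotations. In this second case we call $i$ *anchored at time $t$*. An anchored node stays anchored.

For $j$ not parallel to $i$, put $\omega_j=\zeta(x_j)/|\zeta(x_j)|$. Given a real invariant weight $\lambda$, define

$$p_k=\sum_{j\text{ not parallel to }i}\lambda(y_{ij}^t)\,\omega_j^k,\qquad 0\le k\le3.$$

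The message $\operatorname{Re}((\zeta\bar\omega_j)^k)\in V_k$ does not depend on the choice of $\zeta$, so it is equivariant. Its weighted sum is $\operatorname{Re}(\zeta^k\bar p_k)$. Thus (★) gives:

**(P)** The state $s_i^{t+1}$ determines $p_0,\dots,p_3$. If $i$ is not anchored at time $t+1$, then $p_1=p_2=p_3=0$.

By the discrete Fourier transform, $p_0,p_1,p_2$ determine a subset of a given regular square or pentagon. If $p_1=p_2=0$, the subset is empty or full.

**Lemma 8 (Reading).** *If $i$ is anchored at time $t$, then $s_i^{t+1}$ determines the set $\{(s_j^t,e_{ij},e_{ji})\}_j$.*

*Proof.* Let $K$ be the stabilizer of $s_i^t$. A free $K$-orbit on the unit circle of $x_i^\perp$ has at most six points. By trigonometric interpolation, restriction to this orbit maps $V_0\oplus\dots\oplus V_3$ onto the regular representation of $K$. Hence, for every $K$-orbit $\Omega$ of triples, there is a $K$-linear injection

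$$\iota:\mathbb R^\Omega\to V_0\oplus\dots\oplus V_3.$$

Define $\mu(gs_i^t,g\xi)=g\,\iota(\mathbf 1_\xi)$ for $\xi\in\Omega$ and $g\in\mathrm O(3)$, and put $\mu=0$ elsewhere. This is well defined and equivariant. At any node with state $s_i^t$, its sum is $\iota$ applied to the indicator of the triples present in $\Omega$. Apply (★) for every $\Omega$. ∎

**Lemma 9 (Spreading).** *Let $Q$ be either the point set of $\mathcal G$ or $\mathcal G$ itself, and suppose that $s_r^t$ determines $Q$. Let $i$ be noncentral, and let $K$ be the group fixing both $Q$ and $x_i$. If $K$ contains $m\le3$ rotations, then $i$ is anchored at time $t+1$.*

*Proof.* Choose $\zeta$ so that $K$ fixes $f=\operatorname{Re}\zeta^m$. Suppose that $g(s_i^t,s_r^t)=(s_i^t,s_k^t)$. Then $g$ fixes $x_i$, and node $k$ of $g^{-1}\mathcal G$ has state $s_r^t$. Hence $g^{-1}Q=Q$ and $g\in K$.

The message sending $g(s_i^t,s_r^t)$ to $gf$, and all other pairs to zero, is therefore well defined. Its sum at $i$ is a positive multiple of $f$. By (★), the stabilizer of $s_i^{t+1}$ fixes $f$, so $i$ is anchored. ∎

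The next lemma uses the shortest-distance graph, as in the classical study of balanced configurations [13].

**Lemma 10 (First Anchor).** *If $\mathcal G$ is not collinear and no node is anchored at time 2, then the directions of its noncentral nodes are exactly the vertices of a solid.*

*Proof.* Let $\beta<\pi$ be the smallest angle between distinct directions, and join directions at angle $\beta$. Arcs of minimal length cannot cross, so this graph is planar. If two neighbors of a direction differ in azimuth by $\delta$, the spherical cosine law gives

$$\cos\delta\le\frac{\cos\beta}{1+\cos\beta}<\frac12.$$

The first inequality is an equality exactly when the two neighbors are joined. In particular, every direction has at most five neighbors.

The state $s_j^1$ determines the number of nodes on the ray of $x_j$. Weight the nodes at angle $\beta$ from $x_i$ by the reciprocal of this number. By (P), the first three power sums of the neighboring azimuths vanish. By Newton's identities, so do their first three elementary symmetric functions.

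This excludes one, two or three neighbors. Four neighbors must be equally spaced. So must five, since for five unit numbers the fourth elementary symmetric function equals the fifth times the conjugate of the first.

A nontrivial component therefore has minimum degree at least four, and Euler's formula shows that it contains a triangle. The angle of this equilateral triangle is the smallest admissible azimuth gap, so it is $90^\circ$ or $72^\circ$. The triangle is thus a face of a solid. At each of its vertices, equal spacing forces all adjacent faces of the solid to be present. Repeating this gives every vertex of the solid. Any further direction would be at an angle less than $\beta$ from one of them. ∎

#### A.4.2 Recovering the edges

Put $\mathcal S(\mathcal G)=\{s_j^5:\ j\text{ noncentral}\}$.

**Lemma 11.** *If $\mathcal S(\mathcal G)=\mathcal S(\mathcal G')$, then $\mathcal G=\mathcal G'$.*

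*Proof.* The graphs have the same coordinates, and their noncentral nodes have the same states up to time 5. Fix a noncentral node $i$ and any node $j$.

If $j$ is parallel to $i$, then $(e_{ij},e_{ji},e_{jj})$ is a scalar message sum: select $j$ by parallelism and by the value of $\langle x_i,x_j\rangle$. This covers the central node and all node features. If $i$ or $j$ is anchored at time 4, Lemma 8 gives $(e_{ij},e_{ji})$.

It remains to treat nonparallel $i,j$ in the set $Z$ of noncentral nodes that are not anchored at time 4. This set is the same in both graphs. We claim that all its nodes point to vertices of one solid. If no node is anchored at time 2, this is Lemma 10. Otherwise some $s_r^3$ determines the point set, by Lemma 8. By Lemma 9, every node of $Z$ then lies on an axis of order at least four of the point set, and (F) applies.

At node $i$, select the nodes $k\in Z$ for which $(|x_k|,\langle x_i,x_k\rangle,e_{ik},e_{ki})$ has the value it has for $j$ in $\mathcal G$. This is an invariant condition on $y_{ik}^4$. The selected sets in the two graphs lie on one regular square or pentagon, so they coincide by (P). Hence $j$ is also selected in $\mathcal G'$. ∎

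**Lemma 12.** *Every graph has one of the following types.*

- **(A)** *For some noncentral $r$, the state $s_r^7$ determines $\mathcal G$. Unless $\mathcal G$ is collinear, $r$ is anchored at time 6.*
- **(B)** *No node is anchored at time 6, the directions form a solid $\Pi$, and $H$ is the full symmetry group of $\Pi$. Moreover, $\mathcal S(\mathcal G)$ contains every state that points to a vertex of $\Pi$ and lies in an orbit meeting $\mathcal S(\mathcal G)$.*

*Proof.* If some $r$ is anchored at time 6, Lemmas 8 and 11 give (A).

If $\mathcal G$ is collinear, take any noncentral $r$. The state $s_r^7$ determines the orbits of the pairs $(s_r^5,s_j^5)$. Every map fixing $x_r$ fixes all states of $\mathcal G$, so these orbits determine $\mathcal S(\mathcal G)$. Lemma 11 gives (A).

In the remaining case, Lemma 10 gives $\Pi$. An unanchored state is determined by its orbit and its coordinate. For nonparallel $i,j$, select the nodes $k$ with $(s_i^5,s_k^5)$ in the orbit of $(s_i^5,s_j^5)$. By (P), they fill a regular square or pentagon. Thus $\mathcal S(\mathcal G)$ is invariant under the rotations of $\Pi$ about its vertex axes.

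These rotations generate a vertex-transitive group, which gives the stated description of $\mathcal S(\mathcal G)$. That description is invariant under every symmetry of $\Pi$. By Lemma 11, so is $\mathcal G$. ∎

#### A.4.3 Proof of Theorem 2

**One marked node.** Suppose that $(\mathcal G,i)$ and $(\mathcal G',i')$ have the same state at time 8. We show that they are isomorphic.

If $\mathcal G$ has type (A), then (★) gives a node $r'$ of $\mathcal G'$ and a map $g$ with $(s_{i'}^7,s_{r'}^7)=g(s_i^7,s_r^7)$. Therefore $\mathcal G'=g\mathcal G$ and $x_{i'}=gx_i$.

If $\mathcal G$ has type (B), the time-7 states of both graphs run through the same orbits. Thus $\mathcal G'$ has no anchored node at time 6. Its noncentral nodes also see the same angles, so it has type (B) with the same kind of solid. Choose $g$ taking the first solid to the second and $x_i$ to $x_{i'}$. Then $\mathcal S(\mathcal G')=g\mathcal S(\mathcal G)$, and Lemma 11 gives $\mathcal G'=g\mathcal G$.

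**Two marked nodes.** We first record the following.

**(R)** If $i$ is noncentral and $H_i$ contains at most three rotations, then $s_i^9$ determines $\mathcal G$.

Indeed, such a graph has type (A). Lemma 9 anchors $i$ at time 8, and Lemmas 8 and 11 give (R).

Now suppose that $(\mathcal G,i,j)$ and $(\mathcal G',i',j')$ have the same pair of states at time 9. If (R) applies to $i$ or $j$, the marked graphs are equal.

Otherwise, the one-node case gives $(\mathcal G',i',j')\cong(\mathcal G,i,k)$ for some $k$ with $\langle x_i,x_k\rangle=\langle x_i,x_j\rangle$. Applied to $j$, it also gives $k\in Hj$. It suffices to show that $k\in H_ij$.

- If $i$ is central, then $H_i=H$.
- If $i$ is noncentral and $j$ is parallel to $i$, equality of norms and inner products forces $k=j$.
- Otherwise $i,j$ lie on distinct axes of order at least four. By (F), $j$ and $k$ lie on one square or pentagon, on which $H_i$ acts transitively.

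**Readout.** Apply Lemma 6 to the differences of scalar neurons at two marked graphs, and to the differences of their sums over nodes. By Lemma 7, equal values of $\Gamma(\mathcal G,i,j)$ then force the two pairs of states into one orbit. Equal values of $\Gamma(\mathcal G)$ force the graphs to share an orbit of node states. The two cases above give the required isomorphisms. The converse follows from invariance. ∎

### A.5 Construction of the full-rank basis set

*Proof of Theorem 3.* Write $s_i=s_i^9$ and fix a noncentral node $i$. We first show that, as the parameters in (4) vary, the $v_i$ span $V^{H_i}$ and their graph-level sums span $V^H$.

Suppose that $\mathcal G$ is not collinear. For $j$ not parallel to $i$, the stabilizer $K$ of $(s_i,s_j)$ lies in $\{1,\sigma\}$, where $\sigma$ is the reflection in $\operatorname{span}(x_i,x_j)$. We can choose $j$ so that $K\subset H$:

- In type (B), any nonparallel $j$ works, because $\sigma$ preserves the solid.
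- In type (A), take $j=r$ if $r$ is not parallel to $i$.
- If $r$ is parallel to $i$, then $H_i=H_r$ has at most three rotations. By (R), any nonparallel $j$ works.

Given $p\in\mathbb R^3$, choose $\alpha$ with $p=\alpha_1x_i+\alpha_2x_j+\alpha_3n_{ij}$. If $K$ is trivial, prescribe $\gamma_{ij}=\langle u_{ij},n_{ij}\rangle=\tfrac12$. Otherwise prescribe $\gamma_{ij}=\tfrac12$ and $u_{ij}=0$. In both cases $m_{ij}=P_KY^{(l)}(p)$, with the average taken in $V$.

Extend $\gamma$ and $u$ equivariantly over the orbit of $(s_i,s_j)$, and by zero elsewhere. Since (4) is linear in $(\gamma,u)$, Lemma 7 shows that the resulting sums are linear combinations of actual channels. By Theorem 2, only the pairs in $H\cdot(i,j)$ contribute. We therefore obtain positive multiples of $P_{H_i}Y^{(l)}(p)$ at node $i$ and of $P_HY^{(l)}(p)$ at graph level. These span the required spaces.

If $\mathcal G$ is collinear, $V^{H_i}$ is zero for $\epsilon=1$ and is spanned by $Y^{(l)}(x_i)$ for $\epsilon=0$. The same argument applies with $j=i$, $p=x_i$, $\gamma_{ii}=\tfrac12$ and $u_{ii}=0$.

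Now apply Lemma 6 to $\langle f,v_i\rangle$ and to $\langle f,\sum_i v_i\rangle$, with $f$ on the unit sphere of $V$. The inputs have dimension $D+2l$, so $C$ generic channels attain these spans on all graphs at once. At a central node $H_i=H$, and the features $v^c$ suffice.

**Approximation.** Let $\phi$ be a continuous equivariant target on a compact invariant set $\mathcal K$, and let $\varepsilon>0$. At each graph, some constant weights $w$ give $\phi=\sum_cw_cv^c$ exactly. For these weights, the error $\|\phi-\sum_cw_cv^c\|$ is continuous and invariant. By compactness and Theorem 2, it is a continuous function on $\Gamma(\mathcal K)$.

The open sets where these errors are below $\varepsilon$ cover $\Gamma(\mathcal K)$. A partition of unity combines the constant weights into continuous weights with error below $\varepsilon$ everywhere. A multilayer perceptron approximates these weights uniformly, and the $v^c$ are bounded. The proof for graphs with one marked node is identical. ∎

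### A.6 The rank of scalar methods

#### A.6.1 Reduction to harmonic polynomials

Let $U_i\subset\mathbb R^3$ be the subspace fixed by $H_i$. Define

$$B_i=P_{H_i}\operatorname{span}\{Y^{(l)}(u):u\in U_i+U_j\text{ for some }j\},\qquad B=\sum_iB_i,\qquad M=B^\perp.$$

Both $B$ and $M$ are $H$-invariant. By the definition of $Y^{(l)}$,

$$f\in M\iff P_{H_i}f\text{ vanishes on }U_i+U_j\text{ for all }i,j.\tag{6}$$

**Lemma 13.** *The defect is $\dim M^{H_i}$ at node $i$ and $\dim M^H$ at graph level. The last assertion of Theorem 4 holds.*

*Proof.* Every vector feature at $i$ lies in $U_i$. The sum of the harmonic terms in (2) is fixed by $H_i$, so it lies in $B_i$. By induction, all degree-$l$ features lie in $B$. Outputs therefore lie in $B^{H_i}$ or $B^H$.

Conversely, on a given graph the weights in (5) can interpolate every $H$-invariant function of pairs. The map that is $+1$ on the span of the coordinates and $-1$ on its complement belongs to $H_i$. So each vector in $U_i$ is a combination of the $x_k$. Averaging its coefficients over $H_i$ shows that $z_i$ can be any vector of $U_i$, and likewise for $z'$.

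Take $w^3$ to be the indicator of $H\cdot(j,k)$. Then $b_j$ can be a positive multiple of $P_{H_j}Y^{(l)}(u)$ for any $u\in U_j+U_k$. Take $w^4$ to be the indicator of $H\cdot(i,j)$. The outputs are then positive multiples of $P_{H_i}b_j$ and $P_Hb_j$, which span $B^{H_i}$ and $B^H$. Lemma 6 selects $D+2l+1$ channels as in Section A.5. ∎

By the Schwarz reflection principle, a harmonic polynomial vanishes on a plane exactly when it is odd under the reflection in that plane. If it vanishes on two planes at angle $\beta$, it is therefore invariant under a rotation by $2\beta$. A nonzero polynomial vanishes on only finitely many planes, so then $\beta\in\pi\mathbb Q$ and $4\cos^2\beta=2+2\cos2\beta$ is an algebraic integer.

Thus $M^{H_i}=0$ in either of the following situations.

**(a)** Some $U_i+U_j$ is $\mathbb R^3$ or a mirror of $H$. A mirror of this form contains $x_i$, so any $f\in M^{H_i}$ is both even and odd under its reflection.

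**(b)** Two planes $\operatorname{span}(x_i,x_j)$ and $\operatorname{span}(x_i,x_k)$ meet at an angle $\beta$ for which $4\cos^2\beta$ is not an algebraic integer.

If $M^{H_i}=0$ for one node, then $M^H=0$. This settles the graph level and the central node.

#### A.6.2 Non-exceptional graphs

If $\mathcal G$ is collinear and $i$ is noncentral, every $f\in M^{H_i}$ is zonal and vanishes on its axis. Hence $f=0$.

Next suppose that $\dim U_j\ge2$ for some $j$. Then $U_j$ is $\mathbb R^3$ or a mirror of $H$. Each $U_i+U_j$ equals $U_j$ or $\mathbb R^3$, so (a) applies to all nodes.

In the remaining case, $U_i=\mathbb Rx_i$ and every node lies on a rotation axis of $R=H\cap\mathrm{SO}(3)$. There are at least two axes, so $R$ is dihedral, $\mathsf T$, $\mathsf O$ or $\mathsf I$. We need one more observation.

**(c)** Let $K$ be a group with $K\cap\mathrm{SO}(3)=R$. If every two nodes lie on a common mirror of $K$, then $K\subset H$, and (a) applies to every noncentral node.

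To see this, take $g\in K\setminus R$ and a pair $(i,j)$. Let $\sigma\in K$ be a reflection fixing both nodes. Then $g\sigma\in R$ agrees with $g$ on this pair. So $g$ maps it to a pair of nodes with the same feature.

**Dihedral groups.** Adjoin to $R$ the reflection in the plane perpendicular to its principal axis. Any two rotation axes lie on a common mirror of the resulting group, so (c) applies.

**$H=\mathsf O_h$ or $\mathsf I_h$.** In each group, the rays of axes of a given order form one orbit. Each orbit has two nonparallel members on a mirror:

- For $\mathsf O_h$, use two coordinate axes, $(1,\pm1,0)$, or $(1,1,\pm1)$.
- For $\mathsf I_h$, use two coordinate axes, $(\pm1/\tau,0,\tau)$, or $(\tau,0,\pm1)$.

Thus (a) applies to every noncentral node.

**$H=\mathsf O$ or $\mathsf I$.** The 3-fold and 4-fold axes of $\mathsf O$ lie pairwise on mirrors of $\mathsf O_h$. The 5-fold axes of $\mathsf I$ lie pairwise on mirrors of $\mathsf I_h$. By (c), some node $j$ must therefore have one of the directions in the table.

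| $H$ | Direction of $x_j$ | Two other directions in its orbit | $4\cos^2\beta$ |
|---|---|---|---|
| $\mathsf O$ | $(1,1,0)$ | $(1,-1,0)$ and $(1,0,1)$ | $4/3$ |
| $\mathsf I$ | $(0,0,1)$ | $(1,0,0)$ and $(\tau,1,1/\tau)$ | $2+2/\sqrt5$ |
| $\mathsf I$ | $(1,1,1)$ | $(1,1,-1)$ and $(1/\tau,0,-\tau)$ | $(23+3\sqrt5)/8$ |

None of these values is an algebraic integer: the second has norm $16/5$ and the third has trace $23/4$. So $M^{H_j}=0$ by (b).

The irreducible representations of $\mathsf I$ have dimensions $1,3,3,4,5$. Their characters are $1,-1,-1,0,1$ on elements of order two, and $1,0,0,1,-1$ on elements of order three. Each therefore has a nonzero $H_j$-fixed vector. For $H=\mathsf I$, this forces $M=0$.

For $H=\mathsf O$, the half-turn about $x_j$ acts as $-1$ on $M$. Its conjugates are the transpositions of $\mathsf O\cong S_4$, so $\mathsf O$ acts on $M$ by the sign character. A nonzero $f\in M^{H_i}$ would require $H_i\subset\mathsf T$, so $i$ would lie on a 3-fold axis. We may take its direction to be $(1,1,1)$.

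Then $f$ vanishes on the span of $(1,1,1)$ and $(1,-1,0)$, whose normal is $(1,1,-2)$. Its zero set is $\mathsf O$-invariant, so it also vanishes on the plane with normal $(1,1,2)$. For these two planes $4\cos^2\beta=4/9$, a contradiction.

**$R=\mathsf T$.** Two coordinate axes lie on a mirror of $\mathsf T_h$. A body diagonal and any other axis lie on a mirror of $\mathsf T_d$. If only one kind of axis is occupied, (c) applies. If both are occupied and $H=\mathsf T_d$, apply (a), pairing each noncentral node with a nonparallel node on a diagonal. The remaining graphs are exactly the exceptional ones.

#### A.6.3 Exceptional graphs

On a body diagonal, $H_i$ is cyclic of order three. On the $z$-axis, it is generated by the half-turn if $H=\mathsf T$, and by the sign changes of $x$ and $y$ if $H=\mathsf T_h$. The planes $\operatorname{span}(x_i,x_j)$ are exactly the mirrors of the cube through $x_i$.

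By (6), $f\in M$ if and only if

$$(1+\sigma)P_{H_i}f=0$$

for every noncentral $i$ and every reflection $\sigma\in\mathsf O_h$ fixing $x_i$. A central node adds no condition, because these already make $f$ vanish on all seven axes.

The group $\mathsf O_h$ permutes these conditions. Hence $M$ is spanned by polynomials with a definite parity in each of $x,y,z$. For such a nonzero $f$, the conditions say:

1. $f$ is even in at most one variable. This comes from the coordinate axes and coordinate mirrors.
2. The sum of $f$ over the six permutations of the variables is zero. This comes from the body diagonals.
3. If $H=\mathsf T$, swapping two variables of equal parity changes the sign of $f$. This comes from the coordinate axes and diagonal mirrors. For $\mathsf T_h$, those mirrors add nothing to condition 1.

**Even $l$.** By condition 1, $f$ is odd in exactly two variables, say $x$ and $y$. Condition 2 then says that swapping them changes the sign, so condition 3 also holds.

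These harmonics form the space $M_z$ of harmonics odd under all four mirrors through the $z$-axis. It is spanned by the sine harmonics whose azimuthal frequency is a positive multiple of four. Its dimension is $\lfloor l/4\rfloor=d_l$, and $M=M_x\oplus M_y\oplus M_z$.

A rotation of order three permutes the summands cyclically, so its fixed space has dimension $d_l$. The half-turn about the $z$-axis fixes exactly $M_z$. No nonzero element is fixed by $\mathsf T$, or by both sign changes of $x$ and $y$. This gives the even entries of the table.

**Odd $l$.** By condition 1, $f$ is odd in every variable. Let $A$ be the space of such harmonics that also change sign under every transposition. Then $A\subset M$, and $\mathsf T$ fixes $A$ pointwise.

If $H=\mathsf T$, condition 3 gives $M=A$. If $H=\mathsf T_h$, condition 2 shows that the elements of $M$ fixed by the cyclic shift are exactly those of $A$. No nonzero element of $M$ is fixed by a coordinate reflection.

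Without the harmonicity requirement, the polynomials with these signs are the products of

$$xyz(x^2-y^2)(y^2-z^2)(z^2-x^2)$$

with symmetric polynomials in $x^2,y^2,z^2$. Their Hilbert series is $t^9/((1-t^2)(1-t^4)(1-t^6))$. Every polynomial decomposes uniquely and equivariantly into a harmonic polynomial plus a multiple of $x^2+y^2+z^2$. Passing to harmonics therefore multiplies the series by $1-t^2$. Hence $\dim A=d_l$, which completes the proof of Theorem 4. ∎

*Proof of Corollary 5.* In an exceptional graph, each node lies on a mirror of $\mathsf T_d$. The argument for (c), applied to single nodes, shows that $\mathsf T_d$ preserves the coordinates and node features. If the edge features were functions of distances and node features, we would have $\mathsf T_d\subset H$. So such graphs are never exceptional.

Wherever the defects vanish, the approximation argument of Section A.5 applies to the basis (5). The resulting models are scalarization networks, since graph-level and node-level weights are special cases of the weights in (2).

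Where a defect is positive, some channel from Theorem 3 is a continuous equivariant target at positive distance from all scalarization outputs. The example in Section 3.4 has $H=\mathsf T$, so it attains the largest defects in the table. Finally, $d_l>0$ exactly for even $l\ge4$, for $l=9$, and for odd $l\ge13$. This gives both lists. ∎
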